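# Calibration of hierarchical averages under independent Gaussian errors of unknown and unequal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrepant measurements can be averaged by scaling all quoted errors, as the Particle Data Group does, or by adding a common unknown variance in a hierarchical model. We show that the second method remains reliable when its assumption about the variances is false. The errors are taken to be independent, centered and Gaussian, with arbitrary true variances. For the hyper-priors of Erler and Ferro-Hernández with $0\le\alpha\le2$ and a proper posterior, a credible limit with tail probability $\gamma\le1/2$ fails with probability at most $C\gamma\ln^7[(1+d)/\gamma]$. Here $C$ is universal, and $d$ is the smaller of the number of experiments and the logarithmic range of their quoted errors. For many experiments with comparable quoted errors the coverage becomes exact, provided no true variance dominates or lies below the quoted one. Scale factors have neither property. Among regular one-parameter families of Gaussian scale mixtures that broaden the quoted errors, only the additive Gaussian family satisfies the information identity behind this calibration.

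## 1 Introduction

When measurements of one quantity disagree, it is rarely known which of them are at fault, or by how much. An average is needed nonetheless, and two remedies are in common use. Given results $y_i\pm\sigma_i$, $i=1,\dots,N$, one may

1. replace $\sigma_i$ by $S\sigma_i$, following Birge [1] and the Particle Data Group (PDG) [2], or
2. replace $\sigma_i^2$ by $\sigma_i^2+\tau^2$, as in random-effects meta-analysis.

Erler and Ferro-Hernández [3] proposed a Bayesian version of the second remedy for particle physics. They recovered the PDG rule for many experiments of equal precision. They counted the additive form as a drawback, because it costs the most precise experiments the most. The choice between the two remedies is also debated in medical statistics [4].

Both are open to the same objection. There is no reason why the unknown effects in different experiments should have a common size, whether relative or absolute. A realistic description needs one unknown variance per experiment, so any model with a single extra parameter is presumably wrong. The posterior of a wrong model generally has the wrong width, however large $N$ is [5, 6].

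In this paper we show that the hierarchical model is an exception. Let the errors be independent, centered and Gaussian, with arbitrary variances. Let $Q$ be the posterior probability of the values below the true one, so that $Q\le\gamma$ means that a lower credible limit has failed. For the priors of Ref. [3] with $0\le\alpha\le2$ and $N+\alpha>3$, and for $0<\gamma\le1/2$, we prove
$$
\mathbb P(Q\le\gamma)\le C\gamma\,\ell^{7},\qquad \ell=\ln\frac{1+d}{\gamma},\qquad d=\min\Big\{N,\ \ln\frac{\sigma_{\max}}{\sigma_{\min}}\Big\}, \tag{1}
$$
with a universal constant $C$. The true variances do not appear. In contrast, one faulty experiment can place the PDG average about $\sqrt{N-1}$ scaled standard deviations from the truth, with probability close to one.

The closest earlier result is due to Bakirov and Székely [7]. They showed that Student's test is conservative for arbitrary Gaussian variances at two-sided levels up to about $0.08$. That test gives all measurements the same weight, whereas here the weights are unequal and are themselves inferred from the data. For weighted averages, the usual protection is to replace the model variance by a sandwich estimate [5, 8], with an asymptotic justification. We leave the posterior unchanged. Robustness to the shape of a common random-effects distribution is reviewed in Ref. [9]. The recent proof of finite-sample validity of the Behrens–Fisher solution [10] concerns a correctly specified model.

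We use two ideas from the literature. One is Efron's conditioning on the magnitudes of the errors [11]. The other is a Gaussian likelihood ratio inequality of Grünwald *et al.* [12], which appears as Eq. (12).

The next section collects properties of the posterior. Sections 3 and 4 treat finite $N$, Section 5 treats large $N$, and Section 6 treats repeatedly updated averages. Section 7 shows in which sense the additive model is unique.

## 2 The hierarchical posterior

### 2.1 The model and the data

We order the quoted errors, $0<\sigma_1\le\dots\le\sigma_N$, set $s=\tau^2$, and write $\mathcal N(x|\mu,v)$ for the Gaussian density with variance $v$. The likelihood and the prior of Ref. [3] are
$$
L(\mu,s)=\prod_i\mathcal N(y_i|\mu,\sigma_i^2+s),\qquad \pi(s)\,d\mu\,ds=\prod_i(\sigma_i^2+s)^{-\alpha/2N}d\mu\,ds .
$$
The posterior is proper for $N+\alpha>3$, which we assume. In this section we also take $0\le\alpha\le N$, so that $\beta\equiv1+\alpha/N\le2$.

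The data need not follow this model. We only assume
$$
y_i=\mu_*+\sqrt{k_i}\,\eta_i,\qquad k_i>0, \tag{2}
$$
with independent standard normal $\eta_i$. Bounds which are uniform in the $k_i$ extend by conditioning to random $k_i$ independent of the $\eta_i$. They thus cover Student, Laplace and Cauchy errors, as well as occasional symmetric blunders of Gaussian shape.

By translation invariance we set $\mu_*=0$. The letter $C$ denotes positive constants which may change from line to line. They are universal except in Section 5.

Define the following functions of $s$:
$$
w_i=\frac1{\sigma_i^2+s},\quad W=\sum_iw_i,\quad n=\frac W{w_1},\quad z=\frac{\sum_iw_iy_i}{\sqrt W},\quad \rho=\frac{\sum_iw_i^2y_i^2}{W}.
$$
The effective number of experiments $n(s)\ge1$ is nondecreasing and tends to $N$. The quantity $z$ is the pull of the weighted mean.

Let $q(s)=\pi(s)L(0,s)/(\mathcal Z\sqrt W)$, with $\mathcal Z$ chosen to make $q$ a probability density on $s\ge0$. We denote averages over $q$ by $\langle\cdot\rangle$. The posterior is proportional to
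$$
p(\mu,s)\equiv\frac{\pi(s)L(\mu,s)}{\mathcal Z}=q\sqrt W\,e^{hz-h^2/2},\qquad h=\mu\sqrt W . \tag{3}
$$
Its integrals over $\pm\mu>0$ are $A_\pm=\langle M(\mp z)\rangle$, where $M(x)=\int_0^\infty e^{-hx-h^2/2}dh$. Therefore
$$
Q=\frac{A_-}{A_-+A_+}. \tag{4}
$$

### 2.2 The distribution of the hyper-parameter

Differentiation gives
$$
\frac{d}{ds}\ln\big[\pi(s)L(0,s)\big]=\frac W2(\rho-\beta). \tag{5}
$$
This elementary relation explains the results below. The quantity $\rho$ is the sandwich estimate of the variance of $z$, and fitting $s$ drives it to $\beta\approx1$, whatever the true variances are.

We multiply Eq. (5) by $2q/W$ and integrate by parts. The term at infinity vanishes because $N+\alpha>3$, and we find
$$
\langle\rho\rangle=\beta-\frac{2q(0)}{W(0)}-3\Big\langle\frac{\sum_iw_i^2}{W^2}\Big\rangle\le\beta . \tag{6}
$$
For $\Delta\ge0$ we have $w_i(s)-w_i(s+\Delta)=\Delta w_i^2/(1+\Delta w_i)$. Since $W$ decreases and $\ln(1+x)\le x$,
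$$
\ln\frac{q(s+\Delta)}{q(s)}\ge\frac{\Delta W}2\Big(\frac{\rho}{1+\Delta w_1}-\beta\Big), \tag{7}
$$
with the right side evaluated at $s$. In particular,
$$
e^{a\rho(s)}q(s)\le e^{4a}\,q\Big(s+\frac{4a}{W(s)}\Big)\qquad\text{for }0\le4a\le n(s). \tag{8}
$$
The map $s\mapsto s+4a/W(s)$ has derivative at least one. Integrating Eq. (8) over $1/8\le a\le1/4$ at fixed $s$ gives
$$
q(s)\le C\,W(s)\,e^{-\rho(s)/8}. \tag{9}
$$

### 2.3 Random signs

Given the magnitudes $|y_i|$, the signs $\epsilon_i$ of the errors are independent and fair, while $q$ and $\rho$ are fixed. We have $z=\epsilon\cdot b$, where $b_i=w_i|y_i|/\sqrt W$ and $|b|^2=\rho$. By Eq. (6),
$$
\bar z\equiv\langle z\rangle=\epsilon\cdot\langle b\rangle,\qquad|\langle b\rangle|^2\le\beta . \tag{10}
$$

To control all $s$ at once, we bound the length $l$ of the curve $v(s)=b/|b|$. Its squared speed is the variance of the $w_i$ under the weights $v_i^2$. Hence $|v'|\le(w_1-w_N)/2$ and $l\le\ln(\sigma_N/\sigma_1)$. Moreover, each $v_i^2$ is a rational function of degree below $2N$, so that $v_i$ has total variation at most $2N$ and $l\le2N^2$. Together these give $l\le2(1+d)^2$.

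For $X=\epsilon\cdot v$ and $H>0$,
$$
\sup_se^{HX/2}\le e^{HX(0)/2}+\frac H2\int_0^\infty|X'|\,e^{HX/2}ds .
$$
The averages over signs obey $\mathbb E X'^2=|v'|^2$ and $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$. The Cauchy–Schwarz and Markov inequalities then give
$$
\mathbb P\big(z(s)>H\sqrt{\rho(s)}\ \text{for some }s\big)\le\big[1+H(1+d)^2\big]e^{-H^2/4}. \tag{11}
$$

### 2.4 A shift as an additional variance

A shift by $\mu$ raises the second moment of every measurement by the same amount $\mu^2$. The additive model can imitate this by moving from $s$ to $t=s+\mu^2$. The corresponding likelihood ratio is
$$
\Lambda\equiv\frac{L(\mu,s)}{L(0,t)}=\prod_ig_{V_i}(\xi_i),\qquad g_V(\xi)=\frac1{\sqrt V}\exp\Big[\frac12-\frac{(1-\xi)^2}{2V}\Big],
$$
where $V_i=1-\mu^2w_i(t)\in(0,1]$ and $\xi_i=\mu w_i(t)y_i$. The $\xi_i$ are independent centered Gaussians, with variances which we call $\kappa_i$. We need three estimates.

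First, let $\psi(x)=x^{-1/2}e^{(1-1/x)/2}$, whose maximum is $\psi(1)=1$. A Gaussian integration gives the inequality of Ref. [12],
$$
\mathbb E\,g_V(\xi)=\psi(V+\kappa)\le1 . \tag{12}
$$
Hence $\mathbb E\Lambda\le1$ for all true variances.

Second, with $U=V+\kappa/2$ one finds $(\mathbb E\sqrt{g_V})^2=\sqrt{V/U}\,\psi(U)$. Since $\psi'(x)$ and $\psi(x)/x$ are bounded, $\operatorname{Var}\sqrt{g_V}\le C\kappa$. All the moments involved are at most one, so telescoping the products gives $\operatorname{Var}\sqrt\Lambda\le C\sum_i\kappa_i$. As $(\Lambda-4)_+\le4(\sqrt\Lambda-\mathbb E\sqrt\Lambda)^2$,
$$
\mathbb E(\Lambda-4)_+\le C\sum_i\kappa_i . \tag{13}
$$
These two estimates also hold if a factor is omitted from $\Lambda$.

Third, the average of $g_V$ over the sign of $\xi$ is $\psi(V)\exp(\ln\cosh x-Vx^2/2)$, with $x=\xi/V$. Let $V\ge1/2$. For $|x|\ge4$ the exponent is negative. For $|x|\le4$ we have $\ln\cosh x\le x^2/2-x^4/C$, so the exponent is at most $C(1-V)^2$. Thus, if all $V_i\ge1/2$,
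$$
\mathbb E\big[\Lambda\,\big|\,|y_1|,\dots,|y_N|\big]\le\exp\Big[C\mu^4\sum_iw_i(t)^2\Big]. \tag{14}
$$

## 3 Experiments with equal quoted errors

The simplest case already restricts the prior. Let $N\ge2$, $\sigma_i=\sigma$ and $k_i=1$, and send $\sigma\to0$. The posterior of $\mu$ then becomes proportional to
$$
\Big[\sum_i(y_i-\mu)^2\Big]^{-(N+\alpha-2)/2},
$$
which is a Student distribution with $N+\alpha-3$ degrees of freedom.

In this limit, $Q$ is the tail probability of that distribution at a fixed multiple of the usual Student statistic, which has $N-1$ degrees of freedom. Comparing the two power laws, $\mathbb P(Q\le\gamma)$ is of order $\gamma^{(N-1)/(N+\alpha-3)}$ as $\gamma\to0$. Consequently,

> for $\alpha>2$ the bound (1) is false, even when the hierarchical model is correct.

This applies to the values $\alpha=6$ and $\alpha=10$ used in the examples of Ref. [3].

## 4 Experiments with arbitrary quoted errors

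Now let $0\le\alpha\le2$, which implies $N\ge2$. Fix $0<\gamma\le1/2$ and put
$$
H=4\sqrt\ell,\qquad n_1=(6H)^4 .
$$
Let $G$ be the event on which
$$
z(s)\le H\sqrt{\rho(s)}\ \ \text{for all }s,\qquad\bar z\le H,\qquad|y_2/y_1-1|\ge\gamma . \tag{15}
$$
Each condition fails with probability at most $C\gamma$. For the first this follows from Eq. (11), and for the second from Eq. (10) and Hoeffding's inequality. For the third, $y_2/y_1$ is a centered Cauchy variable, whose density at $x$ is at most $1/(2\pi|x|)$ for any scale.

Since $M$ is convex and decreasing, on $G$ we have $A_-\ge M(\bar z)\ge1/(CH)$. If also $Q\le\gamma$, then $A_+\ge A_-/(2\gamma)$. Markov's inequality gives
$$
\mathbb P(Q\le\gamma)\le C\gamma+C\gamma H\;\mathbb E[A_+1_G]. \tag{16}
$$
We split the integral $A_+=A_1+A_2+A_3$ into three regions, always writing $t=s+\mu^2$.

### 4.1 Few effective experiments

The first region is $n(t)\le n_1$. Changing variables from $s$ to $t$,
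$$
p(\mu,s)\,d\mu\,ds=q(t)\sqrt{W(t)}\;J\,\Lambda\;d\mu\,dt,\qquad J=\prod_iV_i^{-\alpha/2N}. \tag{17}
$$
As $V_1\le V_2\le\dots\le1$ and $\alpha\le2$, we have $J\le(V_1V_2)^{-1/2}$.

We begin with the singularity at small $V_2$. Suppose that $V_2<\gamma^4$, so that $V_1,V_2<\gamma/8$. Since $y_i/\mu=\xi_i/(1-V_i)$, the third condition in (15) forces $|1-\xi_j|\ge\gamma/8$ for $j=1$ or $j=2$. For this index,
$$
g_{V_j}(\xi_j)\le CV_j^{-1/2}e^{-1/(128\sqrt{V_j})}\le C\sqrt{V_2}.
$$
Let $\Lambda_j$ be $\Lambda$ without its $j$th factor. For all values of $V_2$, we then have on $G$
$$
J\Lambda\le C\,\omega\,(\Lambda+\Lambda_1+\Lambda_2),\qquad\omega=\big[V_1\max(V_1,\gamma^4)\big]^{-1/2}. \tag{18}
$$
With $x=\mu\sqrt{w_1(t)}\in(0,1)$, we have $V_1=1-x^2$ and $\sqrt W d\mu=\sqrt n\,dx$. At fixed $t$ this yields
$$
\int\omega\sqrt W\,d\mu\le C\ell\sqrt{n_1}. \tag{19}
$$

Let $\Lambda'$ be any of the three products in Eq. (18), and use $\Lambda'\le4+(\Lambda'-4)_+$. The constant term contributes at most $C\ell\sqrt{n_1}$ to $A_1$, because $q$ is normalized. For the other term put $R(t)=\mathbb E\rho(t)$. We claim that
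$$
\mathbb E\big[q(t)(\Lambda'-4)_+\big]\le C\,W\min\big\{n_1R,\ (1+R)^{-1/2}\big\}. \tag{20}
$$
The first bound follows from Eqs. (9) and (13), since $\sum_i\kappa_i=\mu^2WR\le n_1R$.

For the second, note that reweighting the distribution of the data by $e^{-\rho(t)/8}$ leaves them independent centered Gaussians. Eq. (12) therefore still applies, and
$$
\mathbb E\big[e^{-\rho/8}\Lambda'\big]\le\mathbb Ee^{-\rho/8}=\prod_i\Big(1+\frac{k_iw_i^2}{4W}\Big)^{-1/2}\le\Big(1+\frac R4\Big)^{-1/2}.
$$
Together with Eq. (9) this proves the claim.

It remains to integrate Eq. (20) over $t$. Put $T=\sigma_1^2+t$ and $a_i=\sigma_i^2-\sigma_1^2$, so that
$$
W\,dt=n\,\frac{dT}T,\qquad n=\sum_i\frac T{T+a_i},\qquad nR=\sum_i\frac{k_iT}{(T+a_i)^2}.
$$
If the region is not empty, it extends up to some $T_1\le\infty$, and at most $2n_1$ indices have $a_i\le T_1$. Each of their terms in $nR$ lies between $1/4$ and $1$ times $k_iT/\max(T,a_i)^2$. The sum of all other terms lies between $1/4$ and $1$ times $T\sum_{a_i>T_1}k_i/a_i^2$.

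Let $u(T)$ be the largest of these comparison functions, of which there are at most $3n_1$. Then $u/(4n_1)\le R\le3n_1u$. At each $T$, the value $u(T)$ is that of one of at most $5n_1$ fixed monomials $cT^{\pm1}$. Summing over these monomials,
$$
\int\min\big\{n_1R,(1+R)^{-1/2}\big\}\frac{dT}T\le5n_1\int_0^\infty\min\Big\{3n_1^2u,\,1,\,\sqrt{4n_1/u}\Big\}\frac{du}u\le Cn_1\ln n_1 .
$$
Collecting the factors, we obtain
$$
\mathbb E[A_11_G]\le C\ell\,n_1^{5/2}\ln n_1\le C\ell^{13/2}. \tag{21}
$$

### 4.2 Many effective experiments and small shifts

The second region is $n(t)>n_1$ and $\mu\sqrt{W(t)}\le6H$. Here
$$
1-V_i\le\frac{\mu^2W}n\le\frac12,\qquad\mu^4\sum_iw_i^2\le\frac{\mu^4W^2}n\le1 .
$$
Thus $J\le2$, and by Eq. (14) the average of $\Lambda$ over the signs is bounded. Since $q$ does not depend on the signs, Eq. (17) gives
$$
\mathbb EA_2\le CH . \tag{22}
$$

### 4.3 Many effective experiments and large shifts

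The last region is $n(t)>n_1$ and $\mu\sqrt{W(t)}>6H$. It is empty unless $N>n_1$. Let $s_0$ be the smallest $s\ge0$ with $n(s)\ge4H^2$. Since $t\ge\max(s,s_0)$, both $\mu\sqrt{W(s)}$ and $\mu\sqrt{W(s_0)}$ exceed $6H$. There are two cases.

(1) Let $s\ge s_0$. On $G$ we have $hz\le H^2\rho+h^2/4$. Eq. (3) and Eq. (8) with $a=H^2$ give
$$
p(\mu,s)\le\sqrt{W(s)}\;e^{4H^2-h^2/4}\;q\Big(s+\frac{4H^2}{W(s)}\Big). \tag{23}
$$
The integral over $h>6H$ and $s\ge s_0$ is at most $Ce^{-5H^2}$.

(2) Let $s<s_0$. Then $n(s_0)=4H^2$, which implies $s_0W(s_0)\le4H^2$ and $\mu^2>9s_0$. We compare with the point $s_0$ by writing
$$
p(\mu,s)=p(\mu,s_0)\,\frac{\pi(s)}{\pi(s_0)}\prod_ir_i,\qquad r_i=\frac{\mathcal N(y_i|\mu,B_i)}{\mathcal N(y_i|\mu,B_i^0)},
$$
where $B_i=\sigma_i^2+s$ and $B_i^0=\sigma_i^2+s_0$.

If $B_i\ge B_i^0/2$, then $r_i\le(B_i^0/B_i)^{1/2}\le e^{s_0w_i(s_0)}$. Otherwise $\sigma_i^2<s_0$, so that $B_i^0<\mu^2$. In that case
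$$
r_i\le\sqrt{B_i^0/B_i}\;e^{-(y_i-\mu)^2/4B_i},\qquad
\mathbb Er_i\le\sqrt{\frac{2B_i^0}{2B_i+k_i}}\;e^{-\frac{\mu^2}{2(2B_i+k_i)}}\le\sqrt{\frac{2B_i^0}{e\mu^2}}\le1 .
$$
By independence, $\mathbb E\prod_ir_i\le e^{4H^2}$.

Each index of the second kind contributes at least $1/2$ to $n(s_0)$, so there are at most $8H^2\le N/2$ of them. As $B_i^0/B_i\le s_0/s$ for every $i$, it follows that $\pi(s)/\pi(s_0)\le2\sqrt{s_0/s}$. The integral of this bound over $0<s<s_0$ is $4s_0$.

Finally, on $G$, Eqs. (9) and (23) bound $p(\mu,s_0)$ by the nonrandom quantity $CW(s_0)^{3/2}e^{4H^2-\mu^2W(s_0)/4}$. The expected contribution of this case is therefore at most $Cs_0W(s_0)e^{8H^2-9H^2}\le C$.

The two cases give $\mathbb E[A_31_G]\le C$. Inserting this and Eqs. (21) and (22) into Eq. (16) proves our main result.

> **Theorem 1.** There is a universal constant $C$ with the following property. Let $0\le\alpha\le2$, $N+\alpha>3$ and $0<\gamma\le1/2$. For all quoted errors $\sigma_i>0$ and all true variances $k_i>0$ in Eq. (2),
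> $$\mathbb P(Q\le\gamma)\le C\gamma\,\ln^7\frac{1+d}\gamma,\qquad d=\min\{N,\ln(\sigma_N/\sigma_1)\}.$$

By symmetry, any interval of posterior probability $1-\gamma$ misses $\mu_*$ with at most twice this probability. As long as $d\le1/\gamma$, a claim of $Z$ standard deviations overstates the true significance by at most $O(\ln Z/Z)$ as $Z\to\infty$.

If $n(0)>n_1$, then Section 4.1, case (2) above and the third condition in (15) are not needed. What remains uses only the random signs. Thus,

> under the same conditions on $\alpha$ and $\gamma$, if $\sum_i\sigma_1^2/\sigma_i^2>24^4\ell^2$, then $\mathbb P(Q\le\gamma)\le C\gamma\ell$ for independent errors with arbitrary continuous symmetric distributions.

## 5 Large numbers of experiments

We now fix any $\alpha\ge0$ and let $N\to\infty$ with $\sigma_N/\sigma_1\le K$. The $\sigma_i$ and $k_i$ may change with $N$, and constants may depend on $K$. In particular, $w_i/W\le C/N$. The difficulty is that $q$ may have several peaks, each with its own weighted mean. We first show that $z$ is nevertheless nearly constant under $q$.

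For $s<s'$ put $x_i=w_i(s')/w_i(s)$ and $\bar x=W(s')/W(s)$, a weighted mean of the $x_i$. The $x_i$ agree with each other within a constant factor, and so do the numbers $1-x_i=(s'-s)w_i(s')$. Treating $\bar x\ge1/2$ and $\bar x<1/2$ separately gives $|1-x_i/\sqrt{\bar x}|\le C(1-x_i)$. Since $b_i(s')=b_i(s)x_i/\sqrt{\bar x}$ and $b_i^2\le Cw_iy_i^2/N$,
$$
|b(s)-b(s')|^2\le\frac CN\,|\chi^2(s)-\chi^2(s')|,\qquad\chi^2=\sum_iw_iy_i^2 . \tag{24}
$$

Next we use a convexity argument familiar from statistical mechanics. The variable $\lambda=\sum_i\eta_i^2/N$ is independent of $y/\sqrt\lambda$. Its density is at most $C\sqrt N$, and it lies in $[1/2,2]$ with probability tending to one. At fixed $y/\sqrt\lambda$,
$$
\partial_\lambda\ln\mathcal Z=-\frac{\langle\chi^2\rangle}{2\lambda},\qquad\partial_\lambda^2\ln\mathcal Z=\frac{\operatorname{Var}_q\chi^2}{4\lambda^2}.
$$
Now $\chi^2\le CN\rho$, so Eq. (6) gives $\int_{1/2}^2\operatorname{Var}_q\chi^2\,d\lambda\le CN$. Hence $\operatorname{Var}_q(\chi^2/N)\to0$ in probability. By Eq. (24),
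$$
\big\langle|b-\langle b\rangle|^2\big\rangle\to0,\qquad\big\langle(z-\bar z)^2\big\rangle\to0 \tag{25}
$$
in probability, the first quantity being the sign average of the second.

For a large fixed $H$, Eq. (11) shows that $z^2\le H^2\rho$ for all $s$, with probability as close to one as we wish. On this event $|\bar z|\le\sqrt2H$. Once $n(0)\ge4H^2$, Eq. (8) also gives
$$
\langle M(\pm z)^2\rangle\le C\langle e^{H^2\rho}\rangle\le Ce^{4H^2}.
$$
This uniform integrability and Eq. (25) imply $A_\pm-M(\mp\bar z)\to0$ in probability. With $\Phi$ the standard normal distribution function, Eq. (4) then yields
$$
Q-\Phi(-\bar z)\to0 \tag{26}
$$
in probability, for every sequence of true variances.

Bentkus and Dzindzalieva [13] proved that $\mathbb P(\epsilon\cdot v\ge x)\le c_*\Phi(-x)$ whenever $|v|\le1$, with $c_*=1/[4\Phi(-\sqrt2)]<3.18$. Since $\beta\to1$, Eqs. (10) and (26) give $\limsup\mathbb P(Q\le\gamma)\le c_*\gamma$.

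Suppose now that $\max_ik_i=o(B)$, where $B=\sum_i(k_i+\sigma_i^2)$. We have both $b_i^2\le Cy_i^2/\sum_j\sigma_j^2$ and $b_i^2\le C\rho\,y_i^2/\sum_jy_j^2$. Therefore
$$
\langle b_i\rangle^2\le\frac{Cy_i^2}{\sum_j(y_j^2+\sigma_j^2)} .
$$
As $\sum_i\mathbb Ey_i^4=o(B^2)$, the denominator is asymptotic to $B$ and $\max_i\langle b_i\rangle\to0$, both in probability. By the Lindeberg theorem, the conditional law of $\bar z$ approaches a centered Gaussian of variance $|\langle b\rangle|^2\le\beta$. For $\gamma<1/2$ this replaces $c_*$ by one.

Suppose in addition that $k_i\ge\sigma_i^2$. Then $\rho(0)\ge\sum_iw_i(0)\eta_i^2/W(0)$, which tends to one in probability. By Eq. (7), $q(\Delta)\ge(1-o_P(1))\,q(0)$ on $0\le\Delta\le x/W(0)$, for each fixed $x$. Normalization forces $q(0)/W(0)\to0$. Eq. (6) gives $\langle\rho\rangle\to1$, and Eq. (25) gives $|\langle b\rangle|^2\to1$. We have shown:

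> **Theorem 2.** Assume Eq. (2), fix $\alpha\ge0$ and $0<\gamma<1/2$, and let $N\to\infty$ with $\sigma_N/\sigma_1$ bounded.
>
> (a) For arbitrary true variances, $\limsup\mathbb P(Q\le\gamma)\le3.18\,\gamma$.
>
> (b) If $\max_ik_i/\sum_j(k_j+\sigma_j^2)\to0$, then $\limsup\mathbb P(Q\le\gamma)\le\gamma$.
>
> (c) If moreover $k_i\ge\sigma_i^2$ for all $i$, then $\mathbb P(Q\le\gamma)\to\gamma$.

In case (c), equal-tailed credible intervals have exactly their nominal limiting coverage. This holds even if, for example, the unknown effects are confined to the more precise half of the experiments.

## 6 Repeatedly updated averages

World averages are revised as results arrive, and a discrepancy often prompts the next experiment. Suppose that $\sigma_i$ and $k_i$ may depend on the earlier results, and that Eq. (2) holds conditionally on all of these. Fix in advance a proper prior $\Pi$ for $(\mu,s)$, and let $L_N$ be the likelihood of the first $N$ results.

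By Eq. (12),
$$
\int\frac{L_N(\mu,s)}{L_N\big(\mu_*,\,s+(\mu-\mu_*)^2\big)}\,d\Pi
$$
is a nonnegative supermartingale starting at one. It is at least $\int L_N\,d\Pi\big/\sup_sL_N(\mu_*,s)$. By Ville's inequality, the probability that it ever reaches $1/\gamma$ is at most $\gamma$. This gives a guarantee without unspecified constants.

> **Theorem 3.** In this sequential setting, with probability at least $1-\gamma$, the sets
> $$\Big\{\mu:\ \sup_{s\ge0}L_N(\mu,s)>\gamma\int L_N\,d\Pi\Big\}$$
> contain $\mu_*$ simultaneously for all $N\ge1$, whatever the true variances.

Sets of this kind are known from universal inference [14], where their coverage is derived for a correct model. Here the supremum runs over one variance parameter, although each experiment has its own.

## 7 Comparison with other models

### 7.1 Scale factors

Take $\sigma_1^2=1/(N-1)$ and $\sigma_i^2=k_i=1$ for $i\ge2$, so that the first experiment carries half of the weight. The unscaled error of the average is $\delta=[2(N-1)]^{-1/2}$, and the PDG cutoff $3\sqrt N\delta$ retains all experiments.

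Now let $k_1\to\infty$. The average is asymptotic to $y_1/2$, and $S^2$ to $y_1^2/2$. The scaled error is therefore asymptotic to $|y_1|/(2\sqrt{N-1})$. Thus,

> in this example the distance of the PDG average from the truth tends in probability to $\sqrt{N-1}$ scaled standard deviations.

With 27 experiments, a mechanical application of the rule is then almost certain to produce a false $5\sigma$ effect.

Scaling also fails under the conditions of Theorem 2(c). Let half of the experiments have $\sigma_i=1$ and $k_i=k>1$, and the other half $\sigma_i=2$ and $k_i=4$. Then $S^2\to(k+1)/2$, while the unscaled pull has variance $(4k+1)/5$. The limiting variance of the scaled pull exceeds one for every $k>1$.

### 7.2 Uniqueness of the additive form

One might try other ways to broaden the errors, or distributions with heavier tails, in the spirit of Refs. [15, 16]. Consider a general one-parameter *error model* $f_\sigma(x;s)$ for $x=y-\mu$, defined for all $\sigma>0$ and $s>0$. We require $f_\sigma$ to be a mixture of centered Gaussians with variances at least $\sigma^2$, which tends weakly to $\mathcal N(x|0,\sigma^2)$ as $s\to0$.

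We call the model *regular* if, for all $\sigma$ and $s$:

- the score $u_\sigma=\partial_s\ln f_\sigma$ exists and grows at most polynomially in $x$;
- the Fisher information for $s$ is finite and positive;
- the integrals $\int e^{i\omega x}f_\sigma(x;s)\,dx$ and $\int u_\sigma(x;s_0)f_\sigma(x;s)\,dx$ can be differentiated in $s$ under the integral sign, the latter at $s=s_0$.

We call it *self-calibrating* if
$$
\sum_{j=1,2}\int u_{\sigma_j}\,dP_j=0\quad\Longrightarrow\quad\sum_{j=1,2}\int\frac{\partial_x^2f_{\sigma_j}}{f_{\sigma_j}}\,dP_j=0 \tag{27}
$$
for all $s$, $\sigma_1$, $\sigma_2$, and all finite mixtures $P_j$ of centered Gaussians with variances at least $\sigma_j^2$.

To interpret this, take two equally large groups of experiments with true error distributions $P_1$ and $P_2$. The left side is the limiting likelihood equation for $s$. The right side is the information identity for $\mu$, the standard condition for the posterior variance to match the sampling variance at large $N$ [5, 6]. Both sides vanish under the model itself. It is therefore equivalent to impose (27) only on arbitrarily small contaminations of the model by such $P_j$.

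Assume (27) and fix $s$. Let $U_j(k)$ and $D_j(k)$ be the averages of $u_{\sigma_j}$ and $\partial_x^2f_{\sigma_j}/f_{\sigma_j}$ over $\mathcal N(x|0,k)$, for $k\ge\sigma_j^2$. The function $s'\mapsto\int u_{\sigma_j}(x;s)f_{\sigma_j}(x;s')\,dx$ vanishes at $s'=s$ with positive slope. Hence $U_j$ takes both signs.

The two sums in (27) are affine functions on a convex set. The first takes both signs, and the second vanishes wherever the first does. Mixing any two points at which the first has opposite signs shows that the second is a constant multiple $c$ of the first. In particular,
$$
(D_1-cU_1)(k)+(D_2-cU_2)(k')=0\qquad\text{for all }k\ge\sigma_1^2,\ k'\ge\sigma_2^2 .
$$
Each bracket is thus constant. Averaging it over the mixing distribution of $f_{\sigma_j}$ shows that the constant is zero.

An even function of polynomial growth whose Gaussian averages vanish on an interval of variances is zero almost everywhere, by uniqueness of the Laplace transform in $x^2$. We arrive at the heat equation,
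$$
\partial_x^2f_\sigma=c(s)\,\partial_sf_\sigma . \tag{28}
$$
The coefficient is nonzero, and it is the same for any two values of $\sigma$.

The Fourier transform $\hat f_\sigma$ is positive and obeys $\partial_s\ln\hat f_\sigma=-\omega^2/c(s)$. The limit $s\to0$ fixes the integration constant, so that $\hat f_\sigma=\exp[-\omega^2(\sigma^2+\tau^2(s))/2]$ with $\tau^2(s)$ independent of $\sigma$. Conversely, a regular family of this form satisfies Eq. (28), and hence (27). Therefore:

> **Theorem 4.** A regular error model is self-calibrating if and only if $f_\sigma(x;s)=\mathcal N(x|0,\sigma^2+\tau^2(s))$ for a function $\tau^2(s)$ that does not depend on $\sigma$.

Chesher [17] observed that the information identity is the score equation for a small random variation of a parameter. Theorem 4 may be read as a converse: within this class, both the Gaussian parent distribution and the addition in quadrature follow from calibration.

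## 8 Conclusions and outlook

The hierarchical average of Ref. [3] is derived by assuming that all unknown effects come from one parent distribution. For independent centered Gaussian errors, its reliability does not rest on that assumption. With $0\le\alpha\le2$ and a proper posterior, its tail probabilities understate the true error rate by at most the factor in Eq. (1), for all true variances. No larger $\alpha$ has this property. Under the conditions of Theorem 2(c) its limiting coverage is exact. The heavier penalty on precise experiments, which appeared to be a weakness, is what makes the method self-calibrating.

The constant and the exponent in Theorem 1 are far from optimized. The theorem establishes uniform control of the tails, but it does not supply a numerical correction for a given average. Theorem 3 can be used when an explicit guarantee is required. We do not know whether the logarithms in Eq. (1), or the dependence on $d$, can be removed.

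Our results do not cover a bias shared by several experiments, such as one common to all beam measurements of the neutron lifetime. An extension to groups of correlated experiments would be the natural next step.
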